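# Local superlinear convergence of an SQP method at nonsmooth solutions of ReLU neural network informed optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the box-constrained optimal control of $-\Delta y+\mathcal N(y)=u+f$ in two or three dimensions. Here $\mathcal N$ is a monotone ReLU network whose kinks avoid the boundary value and are not resonant with the control bounds. An optimal state can rest at a kink on a set of positive measure, and we show that this can persist under all small perturbations of the data. We propose an SQP method that relaxes or linearizes each ReLU according to the sign of the adjoint state. We assume quadratic growth and a sign condition at the critical points of the state that lie on kink levels. The method then converges locally in function space with order at least $4/3$, and quadratically if no control bound is active at these points. Nothing is assumed about the size or regularity of the set that they form. In two dimensions, and for bounds of opposite signs, we prove that the hypotheses hold at the global minimizer for generic targets and sources. For such data, any sufficiently close KKT point of each subproblem may be used.

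## 1. Introduction

### 1.1. Context and motivation

We ask how fast the following optimal control problem can be solved:

$$
\begin{aligned}
&\text{minimize}\quad J(y,u):=\tfrac12\|y-g\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega),\\
&\text{subject to}\quad -\Delta y+\mathcal N(y)=u+f\ \text{ in }\Omega,\qquad u\in\mathcal C_{ad}:=\{u:\ u_a\le u\le u_b\}.
\end{aligned}\tag{$P_{\mathcal N}$}
$$

The bounded domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is convex or of class $C^{1,1}$. The data are $\alpha>0$, $g\in L^2(\Omega)$, $f\in H^2(\Omega)$ and constants $-\infty\le u_a<u_b\le\infty$. We make two standing assumptions.

- **(A1)** $\mathcal N:\mathbb R\to\mathbb R$ is a nondecreasing ReLU network of any depth. Its points of nondifferentiability $t_1,\dots,t_m$, called *kinks*, are different from $0$.
- **(A2)** $\mathcal N(t_i)-f(x)\notin\{u_a,u_b\}$ for all $i$ and all $x\in\overline\Omega$.

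The nonresonance condition (A2) is void in the absence of control bounds.

Learning-informed state equations were introduced in [5], and first-order conditions for ReLU networks were derived in [7]. Dong, Hintermüller and Papafitsoros [6] then designed a descent algorithm that does not smooth the state equation. Its behavior depends on the set
$$\Omega_{\mathcal N}(u):=\{x\in\Omega:\ y(x)\in\{t_1,\dots,t_m\}\},$$
which they report to have positive measure at the computed solutions of all their multilayer examples. They observe nearly mesh-independent iteration counts, and they note that for smooth networks the algorithm is of SQP type. Their theory gives subsequential convergence to stationary points, without a rate.

For $\mathcal N(y)=\max(y,0)$, a semismooth Newton method was applied after discretization in [3]. The second-order conditions of [10] assume that the reduced objective is Gâteaux differentiable, together with a structural bound on the set where the state is near the kink. The explicit curvature formula of [4], for a quasilinear equation, assumes a nonvanishing gradient on the kink level. To our knowledge, no superlinear rate in function space is known at solutions where the reduced objective of $(P_{\mathcal N})$ is not differentiable.

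A fast method has to cope with two different situations.

- Where the state crosses a kink transversally, the second derivative of the Lagrangian contains a surface measure, which can have either sign.
- Where the state rests at a kink, there is no derivative. The slope in the adjoint equation is an additional unknown, which can lie strictly between the one-sided slopes.

We treat the first situation by linearization and the second by relaxing the ReLU to its epigraph. Write $\bar y,\bar p$ for the optimal state and its adjoint, and $\kappa_i$ for the jump of $\mathcal N'$ at $t_i$. Our *sign condition* requires $\kappa_i\bar p<0$ on
$$\Sigma_i:=\{\bar y=t_i,\ \nabla\bar y=0\}.$$
Under (A1) and (A2) we prove the following.

1. **Convergence** (Theorem 3.6). Near a local minimizer $\bar u$ with quadratic growth and the sign condition, and for suitably small algorithmic parameters, the iterates satisfy
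$$\|u_k-\bar u\|_{L^2(\Omega)}\le C\,2^{-\nu^k}.$$
Here $\nu=2$ if no bound is active on $\bigcup_i\Sigma_i$, and $\nu=4/3$ otherwise. Each step takes one quadratic program, one state solve and one adjoint solve. The program may be indefinite. It is solved globally in a trust region, or only to a nearby KKT point under a stronger growth condition. No regularity of $\Sigma_i$ and no strict complementarity for the bounds are needed.

2. **Genericity** (Theorem 4.3). Let $d=2$ and $u_a<0<u_b$. The sign condition holds at all global minimizers for an open dense subset of the data $(g,f)$ satisfying (A2). Within this subset, both growth conditions hold for almost every $g$.

3. **Persistence of nonsmoothness** (Theorem 4.4). If the network is not affine and the bounds are wide enough, then $\Omega_{\mathcal N}(\bar u)$ has positive measure for a nonempty open set of data. The generic case therefore includes nonsmooth solutions.

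Relaxation according to multiplier signs is classical for finite-dimensional complementarity constraints [12], and it underlies the SQP analysis in [9]. There, each nonsmooth term is either at its kink or locally smooth, a separation that is lost in function space. Local SQP estimates under weak second-order conditions go back to [2], and $L^\infty$-localization of subproblems to work such as [14]. For generic optimality conditions in nonlinear programming, see [13].

Our results are local and concern the undiscretized problem. They do not cover a kink at the boundary value, as in [3], or networks that depend on $x$ other than additively. The density statement perturbs $f$ as well as $g$.

### 1.2. Structure of the paper

Section 2 collects basic facts and states the hypotheses on the minimizer. Section 3 presents the algorithm and its convergence analysis. Section 4 treats generic data and the persistence of nonsmoothness.

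## 2. Basic facts of the optimal control problem

### 2.1. Notation and stationarity

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $\mathfrak m$ for Lebesgue measure. The space $H^2(\Omega)$ is an algebra and embeds compactly into $C(\overline\Omega)$. We set $Y:=H^2(\Omega)\cap H_0^1(\Omega)$.

With $\sigma(t):=\max(t,0)$, the network has the representation
$$\mathcal N(y)=a_0+a_1y+\sum_{i=1}^m\kappa_i\,\sigma(y-t_i),\qquad\kappa_i\ne0;$$
see [6, Section 2.1]. Let $L$ be its Lipschitz constant. Fix $\gamma>0$ such that the numbers $0,t_1,\dots,t_m$ are more than $4\gamma$ apart.

The Dirichlet solution operator $G:=(-\Delta)^{-1}$ maps $L^2$ to $L^\infty$ and $L^1$ to $L^2$. Its kernel is at most $C|x-x'|^{3/2-d}$. If $w\in Y$ solves $-\Delta w+cw=R$ with $0\le c(x)\le L$, then for compact $\Omega'\subset\Omega$,
$$\|w\|_Y\le C\|R\|,\qquad |w|\le G|R|,\qquad\|w\|_{C^1(\Omega')}\le C_{\Omega'}\|R\|_\infty.\tag{2.1}$$
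These estimates apply to differences of solutions of equations with a nondecreasing $L$-Lipschitz nonlinearity. We denote the control-to-state map by $S$ and set $\mathcal J(u):=J(S(u),u)$.

**Theorem 2.1** ([7]; see [6, Theorem 3.1]). *Problem $(P_{\mathcal N})$ has a global minimizer. For each local minimizer $\bar u$, with $\bar y=S(\bar u)$, there are $\bar p\in Y$ and measurable $\bar\theta_i\in\partial\sigma(\bar y-t_i)$ such that*
$$\bar A\bar p=\bar y-g,\qquad\bar u=\Pi(-\bar p/\alpha).\tag{2.2}$$
*Here $\bar A:=-\Delta+\bar\chi$ with $\bar\chi:=a_1+\sum_i\kappa_i\bar\theta_i\in[0,L]$, and $\Pi$ is the projection onto $[u_a,u_b]$.*

The cited statement has $f=0$. Its proof by smoothing is unchanged for any $f\in L^2(\Omega)$.

Given such a solution, define $I:=\{x\in\Omega:\ u_a<\bar u<u_b\}$ and
$$\bar\mu:=\bar p+\alpha\bar u,\qquad\rho_i:=-\kappa_i\bar p,\qquad b_i(z):=\sigma(\bar y+z-t_i)-\bar\theta_i\,(\bar y+z-t_i).$$
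The set $I$ is open, $\bar\mu=0$ on $I$, and $\langle\bar\mu,u-\bar u\rangle\ge0$ for $u\in\mathcal C_{ad}$. Pointwise, $b_i$ is $1$-Lipschitz in $z$ and
$$0\le b_i(z)\le|z|\,\mathbb 1_{\{|\bar y-t_i|\le|z|\}}.\tag{2.3}$$

The residual of the state equation at $(\bar y+z,\bar u+v)\in Y\times L^2(\Omega)$ is
$$\mathcal R(z,v):=\bar Az+\sum_i\kappa_ib_i(z)-v.$$
Since $\langle\bar y-g,z\rangle=\langle\bar p,\bar Az\rangle$, we have the exact expansion
$$J(\bar y+z,\bar u+v)-J(\bar y,\bar u)=\tfrac12\|z\|^2+\tfrac\alpha2\|v\|^2+\langle\bar\mu,v\rangle+\sum_i\langle\rho_i,b_i(z)\rangle+\langle\bar p,\mathcal R(z,v)\rangle.\tag{2.4}$$

### 2.2. The singular set and the hypotheses

The functions $\bar u$ and $f$ are Hölder continuous, so $\bar y\in C^2(\Omega)$. By (A1), the sets $\Sigma_i$ and $K_i:=\{x\in\Sigma_i:\ \Delta\bar y(x)=0\}$ are compact in $\Omega$.

**Lemma 2.2.** *(i) We have $K_i\subset I$, and $\{\bar y=t_i\}\setminus K_i$ is a null set.*

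*(ii) Let $p\in Y$ solve $-\Delta p+\chi p=\bar y-g$, where $\chi\in L^\infty(\Omega)$ equals $\bar\chi$ outside $\Omega_{\mathcal N}(\bar u)$. If $p=-\alpha\bar u$ on $I$, then $p=\bar p$.*

*Proof.* On $K_i$ we have $\bar u=\mathcal N(t_i)-f$, so (A2) gives $K_i\subset I$. The first and second derivatives of $\bar y$ vanish almost everywhere on a level set. This proves (i).

For (ii), the function $p-\bar p$ vanishes on $I$. By (i), $\chi=\bar\chi$ almost everywhere outside $I$. Thus $\bar A(p-\bar p)=0$. ∎

**Definition 2.3.** We consider the following properties of a local minimizer $\bar u$.

- **(S)** *Sign condition.* For every $i$, $\rho_i>0$ on $\Sigma_i$.
- **(G)** *Quadratic growth.* There is $c>0$ such that $\mathcal J(u)\ge\mathcal J(\bar u)+c\|u-\bar u\|^2$ for all $u\in\mathcal C_{ad}$ in an $L^2$-neighborhood of $\bar u$.
- **(PG)** *Proximal growth.* For every $K>0$ there are $c,C>0$ with the following property. Given $\varepsilon>0$, each $u\in\mathcal C_{ad}$ sufficiently close to $\bar u$ in $L^2(\Omega)$ admits $u'\in\mathcal C_{ad}$ with $\|u'-\bar u\|_\infty\le\varepsilon$, $\|u'-\bar u\|\le C\|u-\bar u\|$ and
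$$\mathcal J(u')+K\|S(u')-S(u)\|_\infty^2\le\mathcal J(u)-c\|u-\bar u\|^2.$$

Condition (S) is a strict, pointwise version of the sign condition in strong stationarity [7]. It imposes nothing at transversal crossings. Condition (PG) is needed only when the subproblems are not solved globally.

## 3. An SQP algorithm

### 3.1. The algorithm

Fix $\delta,\tau>0$ and $\eta\in C^2(\mathbb R;[0,1])$ with $\eta=0$ on $(-\infty,2\delta]$ and $\eta=1$ on $[3\delta,\infty)$. Given $u_k\in\mathcal C_{ad}$ and $p_k\in Y$, put
$$y_k:=S(u_k),\qquad\theta_i^k:=\mathbb 1_{\{y_k>t_i\}},\qquad\zeta_i:=\eta(-\kappa_ip_k).$$
We relax the fraction $\zeta_i$ of the $i$-th ReLU and linearize the rest. The curvature of the linearized part is
$$H_k(z,w):=-\sum_i\kappa_i\int_{\{y_k=t_i,\ \zeta_i<1\}}(1-\zeta_i)\,\frac{p_k\,z\,w}{|\nabla y_k|}\,d\mathcal H^{d-1}.$$
The subproblem is the following quadratic program in $(y,u,s)\in Y\times L^2(\Omega)\times L^2(\Omega)^m$:

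$$
\begin{aligned}
&\text{minimize}\quad Q_k(y,u):=J(y,u)+\tfrac12H_k(y-y_k,y-y_k),\\
&\text{subject to}\quad-\Delta y+a_0+a_1y+\sum_i\kappa_i\big(\zeta_is_i+(1-\zeta_i)\theta_i^k(y-t_i)\big)=u+f,\\
&\qquad\qquad\quad s_i\ge0,\quad s_i\ge y-t_i,\quad u_a\le u\le u_b,\\
&\qquad\qquad\quad |y-y_k|\le\tau,\quad|u-u_k|\le\tau,\quad s_i\le\sigma(y_k-t_i)+\tau.
\end{aligned}\tag{$QP_k$}
$$

The point $(y_k,u_k,(\sigma(y_k-t_i))_i)$ is feasible. By a *KKT point* we mean a feasible point at which the derivative of $Q_k$ is nonnegative in all feasible directions.

**Algorithm 1.** Given $u_0\in\mathcal C_{ad}$ and $p_0\in Y$, perform the following steps for $k=0,1,\dots$

*Step 1.* Compute $(y_+,u_+,s_+)$ by one of two rules.

- **(a)** Take a global solution of $(QP_k)$.
- **(b)** For a fixed $\tau'>0$, take any KKT point of $(QP_k)$ with
$$\|y_+-y_k\|+\|u_+-u_k\|+\sum_i\|\zeta_i(s_{+,i}-\sigma(y_k-t_i))\|\le\tau'.$$

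*Step 2.* Take a multiplier $p_+$ for the equation. Write the corresponding multiplier for $s_i\ge y-t_i$ as $\zeta_i\sigma(-\kappa_ip_+)\theta_i^+$ with $\theta_i^+\in\partial\sigma(y_+-t_i)$.

*Step 3.* Set $u_{k+1}:=u_+$ and $y_{k+1}:=S(u_{k+1})$. Compute $p_{k+1}\in Y$ from
$$-\Delta p_{k+1}+\chi_{k+1}p_{k+1}=y_{k+1}-g,\qquad\chi_{k+1}:=a_1+\sum_i\kappa_i\big(\zeta_i\theta_i^++(1-\zeta_i)\theta_i^{k+1}\big).$$

The multipliers in Step 2 are constructed in the proof of Proposition 3.5.

### 3.2. Transversal crossings and restoration of feasibility

For the rest of Section 3, let $\bar u$ satisfy (S) and (G). Let $\delta$ be so small that $\rho_i>4\delta$ on $\Sigma_i$ for all $i$, and set $F_i:=\{\rho_i\le4\delta\}$.

For small $r_0\in(0,\gamma)$, the gradient of $\bar y$ does not vanish on the compact set $T_i:=F_i\cap\{|\bar y-t_i|\le r_0\}$. Choose open sets $V_i$ with
$$T_i\subset V_i\Subset\{|\bar y-t_i|<\gamma\},\qquad\nabla\bar y\ne0\text{ on }\overline{V_i}.$$
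Let $V:=\bigcup_iV_i$, and let $\vartheta\in C_c^\infty(V;[0,1])$ equal $1$ on all $T_i$. Define the layers
$$\Lambda(r):=\bigcup_i\{x\in V_i:\ |\bar y-t_i|\le r\}.$$

If $\bigcup_i\Sigma_i\subset I$, set $K_*:=\bigcup_i\Sigma_i$ and $\beta:=1$. Otherwise set $K_*:=\bigcup_iK_i$ and $\beta:=1/2$. The order of convergence will be $\nu:=2/(2-\beta)$, which satisfies $\nu\le1+\beta$.

In both cases we can choose open sets $K_*\subset U\Subset U'\Subset I\setminus\overline V$ and $\psi\in C_c^\infty(U';[0,1])$ with $\psi=1$ on $U$. Then
$$\mathfrak m\big(\{|\bar y-t_i|\le r\}\setminus U\big)\le Cr^\beta\qquad(r>0).\tag{3.1}$$
Indeed, near each point of the compact set $\{\bar y=t_i\}\setminus U$, some $\partial_j\bar y$ is bounded away from zero, or else $\beta=1/2$ and some $\partial_j^2\bar y$ is. Integrating first in $x_j$ gives (3.1).

Let $\omega_{i,y}$ denote the measure $|\nabla y|^{-1}\mathcal H^{d-1}$ on $\{y=t_i\}\cap F_i$. Expansions like the following are familiar from [4].

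**Lemma 3.1.** *After decreasing $r_0$, the following hold for $w\in H^1(\Omega)$, for $W\in H^2(\Omega)$ vanishing outside $F_i$, and for $z\in Y$ with $\|z\|_\infty\le r_0$.*

*(i) For all $r>0$, $\int_{\Lambda(r)}|w|\le Cr\|w\|_{H^1}$ and $G\mathbb 1_{\Lambda(r)}\le Cr$.*

*(ii) $\big|\langle W,b_i(z)\rangle-\frac12\int Wz^2\,d\omega_{i,\bar y}\big|\le C\|W\|_{H^2}\|z\|_Y^3$.*

*(iii) Suppose also that $z\in C^1(\Omega)$ with $|\nabla z|\le r_0$ on $\{|\bar y|\ge\gamma\}$, and put $y=\bar y+z$. Then $\int|w|\,d\omega_{i,y}\le C\|w\|_{H^1}$, $G\omega_{i,y}\le C$, and*
$$\Big|\int W\,d\omega_{i,y}-\int W\,d\omega_{i,\bar y}\Big|\le C\|W\|_{H^2}\|z\|_Y,$$
$$\Big|\langle W,\mathbb 1_{\{y>t_i\}}-\bar\theta_i\rangle-\int Wz\,d\omega_{i,y}\Big|\le C\|W\|_{H^2}\|z\|_Y^2.$$

*Proof.* Cover $\overline{V_i}\cap\{\bar y=t_i\}$ by finitely many boxes with $C^2$ coordinates $(\xi,h)$. Here $h=\bar y-t_i$, and $\xi$ consists of $d-1$ Cartesian coordinates. In each box,
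$$\int\sup_h|w(\xi,h)|\,d\xi\le C\|w\|_{H^1}.$$
The kernel of $G$ is at most $C|\xi-\xi'|^{3/2-d}$, which is locally integrable in $\mathbb R^{d-1}$. This gives (i) for small $r$, and hence for all $r$.

Let $\widetilde W$ be the product of $W$, a function from a subordinate partition of unity, and the $C^1$ Jacobian. Applying the last display to $W$, $\nabla W$ and $\nabla z$ gives
$$\int\sup_h|\partial_h\widetilde W|\,d\xi\le C\|W\|_{H^2},\qquad\int\sup_h|\partial_hz|\,d\xi\le C\|z\|_Y.\tag{3.2}$$
If $z$ is independent of $h$, then $\int b_i(z)\,dh=z^2/2$. In general $b_i(z)$ is supported in $|h|\le\|z\|_\infty$. Freezing $z$ and $\widetilde W$ at $h=0$ and using (3.2) proves (ii).

In (iii), $|\partial_hz|\le1/2$. Thus $\{y=t_i\}$ is a graph $h=h_0(\xi)$ with $h_0=-z(\xi,h_0)$. The contributions of a box to $\int W\,d\omega_{i,y}$ and to $\langle W,\mathbb 1_{\{y>t_i\}}-\bar\theta_i\rangle$ are, respectively,
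$$\int\frac{\widetilde W}{1+\partial_hz}(\xi,h_0)\,d\xi\qquad\text{and}\qquad\int\!\!\int_{h_0}^0\widetilde W\,dh\,d\xi.$$
The first two bounds follow as in (i). The other two follow from (3.2) and $|h_0|\le\|z\|_\infty$. ∎

Moving the state off a kink on a set of positive measure has a first-order cost. We therefore correct residuals without changing the state on $U$.

**Lemma 3.2.** *Let $\Phi(x,y)$ be measurable in $x$, nondecreasing and $L$-Lipschitz in $y$, with $\Phi(\cdot,0)\in L^2(\Omega)$. Suppose that $y^0\in Y$ and*
$$-\Delta y^0+\Phi(\cdot,y^0)=u^0+f+R,\qquad R\in L^\infty(\Omega).$$
*Then there is $(y,u)\in Y\times L^2(\Omega)$ with $-\Delta y+\Phi(\cdot,y)=u+f$, such that $y=y^0$ on $U$, $u=u^0$ outside $U'$, and*
$$|y-y^0|\le G|R|,\qquad\|u-u^0\|\le C\big(\|G|R|\|+\|R\|_{L^2(U')}\big),\qquad\|u-u^0\|_\infty\le C\|R\|_\infty.$$

*Proof.* Let $y^1$ solve the equation with right-hand side $u^0+f$. Then $w:=y^1-y^0$ satisfies $-\Delta w+cw=-R$ with $0\le c\le L$. Set $y:=y^1-\psi w$ and define $u$ by the equation. This gives
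$$u-u^0=\psi(R+cw)+2\nabla\psi\cdot\nabla w+w\Delta\psi+\Phi(\cdot,y)-\Phi(\cdot,y^1).$$
The estimates follow from (2.1) and Caccioppoli's inequality in $U'$. ∎

### 3.3. Convergence analysis

Fix $M$ large enough to bound $\|p\|_Y$ for all solutions of $-\Delta p+\chi p=S(u)-g$ with $0\le\chi\le L$ and $\|u-\bar u\|\le1$. Call an iterate *$\varepsilon$-close* if
$$u_k\in\mathcal C_{ad},\qquad\|p_k\|_Y\le M,\qquad\|u_k-\bar u\|_\infty+\|p_k-\bar p\|_\infty\le\varepsilon.$$
Below, $\tau$ is small, $\varepsilon$ is small relative to $\tau$, and the iterate is $\varepsilon$-close. Constants $C$ do not depend on $\tau$, $\varepsilon$ or $k$. We use the error measures
$$e_k:=\|u_k-\bar u\|,\qquad e_k':=\|p_k-\bar p\|+\|\vartheta(p_k-\bar p)\|_{H^1},\qquad E_k:=e_k+(e_k')^{1/\beta}.$$
Interpolation gives $E_k\le C\varepsilon^{1/2}$, so we may assume $E_k\le1$.

The function $z_k:=y_k-\bar y$ satisfies $\|z_k\|_Y\le Ce_k$ and the hypotheses of Lemma 3.1(iii). Moreover,
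$$\|\zeta_i\|_{H^2}\le C,\qquad\{\zeta_i<1\}\subset F_i,\qquad\rho_i\ge\delta\text{ on }\{\zeta_i>0\}.$$
Hence $H_k$ is well defined, and $|H_k(z,w)|\le K_0\|z\|_\infty\|w\|_\infty$ with a fixed $K_0$. In particular, $Q_k$ is weakly sequentially lower semicontinuous. The feasible set is bounded, closed and convex, so $(QP_k)$ has a global solution.

Introduce the slacks $\varsigma_i:=s_i-\sigma(y-t_i)\in[0,2\tau]$, their total mass $\varsigma:=\sum_i\langle\zeta_i,\varsigma_i\rangle$, and
$$\mathcal N_k(x,y):=a_0+a_1y+\sum_i\kappa_i\big(\zeta_i\sigma(y-t_i)+(1-\zeta_i)\theta_i^k(y-t_i)\big).$$
The equation in $(QP_k)$ becomes
$$-\Delta y+\mathcal N_k(\cdot,y)+R_0=u+f,\qquad R_0:=\sum_i\kappa_i\zeta_i\varsigma_i,\tag{3.3}$$
where $\|R_0\|_{L^1}\le C\varsigma$ and $\|R_0\|^2\le C\tau\varsigma$.

The interval $|y-\bar y(x)|\le\gamma$ contains $y_k(x)$ and at most one kink. On it, the slopes of $\mathcal N_k(x,\cdot)$ are convex combinations of slopes of $\mathcal N$, so they lie in $[0,L]$. When applying (2.1) or Lemma 3.2, we extend $\mathcal N_k(x,\cdot)$ by constants outside this interval.

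If $\|y-\bar y\|_\infty$ and $\|z_k\|_\infty$ are at most $r\le r_0$, then
$$|\mathcal N(y)-\mathcal N_k(\cdot,y)|\le Cr\,\mathbb 1_{\Lambda(r)}.\tag{3.4}$$
Indeed, the $i$-th terms differ only where $\zeta_i<1$ and $t_i$ lies between $y$ and $y_k$.

For a feasible point, put $z=y-\bar y$ and $v=u-\bar u$. By (3.3),
$$\mathcal R(z,v)=\sum_i\kappa_i(1-\zeta_i)\big(b_i(z)-(\theta_i^k-\bar\theta_i)(y-t_i)\big)-R_0.$$
Inserting this into (2.4) yields
$$Q_k(y,u)=c_k+\mathcal M(z,v)+\sum_i\langle\rho_i\zeta_i,\varsigma_i\rangle+\ell(z).\tag{3.5}$$
Here $c_k$ is independent of the feasible point, and
$$\mathcal M(z,v):=\tfrac12\|z\|^2+\tfrac\alpha2\|v\|^2+\tfrac12H_k(z,z)+\langle\bar\mu,v\rangle+\sum_i\langle\rho_i\zeta_i,b_i(z)\rangle,$$
$$\ell(z):=\sum_i\langle\rho_i(1-\zeta_i)z,\ \theta_i^k-\bar\theta_i\rangle-H_k(z_k,z).$$
Apply Lemma 3.1(iii) to $z_k$ with $W=\rho_i(1-\zeta_i)z$, and use its trace bound for $\vartheta(p_k-\bar p)$. We obtain
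$$|\ell(z)|\le Ce_k(e_k+e_k')\|z\|_Y\le CE_k^{1+\beta}\|z\|_Y\qquad(z\in Y).\tag{3.6}$$

The next lemma compares $(QP_k)$ with $(P_{\mathcal N})$ in both directions, without differentiating the nonsmooth terms near $\Sigma_i$.

**Lemma 3.3.** *Every feasible point $(y,u,s)$ of $(QP_k)$ can be paired with some $\tilde u\in\mathcal C_{ad}$, and every $\tilde u\in\mathcal C_{ad}$ with $\|\tilde u-\bar u\|_\infty\le\varepsilon$ can be paired with a feasible point having $\varsigma=0$, so that the following holds. We have $\|\tilde u-\bar u\|_\infty\le C\tau$, and with $X:=(\|\tilde u-\bar u\|^2+\varsigma+e_k^4)^{1/2}$,*
$$\|S(\tilde u)-y\|_\infty+\|\tilde u-u\|\le C(e_k^2+\tau^{1/2}X),\tag{3.7}$$
$$\big|\mathcal M(y-\bar y,u-\bar u)-(\mathcal J(\tilde u)-\mathcal J(\bar u))\big|\le C(e_k^2X^\beta+\tau^{1/8}X^2).\tag{3.8}$$

*Proof.* For the first direction, apply Lemma 3.2 to $(y,u)$ with $\Phi=\mathcal N$. For the second, apply it to $(S(\tilde u),\tilde u)$ with $\Phi=\mathcal N_k$, and set $s_i=\sigma(y-t_i)$.

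The residuals are bounded in $L^\infty$ by $C\tau$ and $C\varepsilon$, respectively. The control changes only on $U'$, where $\bar u$ stays away from the bounds. Thus the resulting points are feasible.

Write $z=y-\bar y$, $v=u-\bar u$, $\tilde z=S(\tilde u)-\bar y$ and $\tilde v=\tilde u-\bar u$. Let $r\le C\tau$ be the largest of the supremum norms of $z$, $\tilde z$ and $z_k$. In both directions, (3.4) gives $|R|\le Cr\mathbb 1_{\Lambda(r)}+|R_0|$. Since $\Lambda(r)\cap U'=\emptyset$, Lemmas 3.1(i) and 3.2 give
$$|\tilde z-z|\le Cr^2+G|R_0|,\qquad\|\tilde z-z\|_\infty+\|\tilde v-v\|\le C\big(r^2+(\tau\varsigma)^{1/2}\big).\tag{3.9}$$
We have $\|\tilde z\|_Y\le C\|\tilde v\|$. Absorbing $Cr^2$ therefore yields
$$r\le C\big(\|\tilde v\|+e_k+(\tau\varsigma)^{1/2}\big).$$
As $X\le C\tau^{1/2}$, this proves (3.7). In particular, $\|z\|_\infty+\|\tilde z\|_\infty+\|v\|\le CX$.

Next use (2.4) and Lemma 3.1(ii)–(iii), with $W=\rho_i(1-\zeta_i)$ and $W=\rho_i(1-\zeta_i)\tilde z^2$, respectively. They give
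$$|\mathcal J(\tilde u)-\mathcal J(\bar u)-\mathcal M(\tilde z,\tilde v)|\le C(\|\tilde v\|+\varepsilon)\|\tilde v\|^2\le C\tau X^2.$$

It remains to compare $\mathcal M(\tilde z,\tilde v)$ with $\mathcal M(z,v)$. By (3.7), their quadratic terms differ by at most $C(e_k^2+\tau^{1/2}X)X$. The terms containing $\bar\mu$ agree. The difference $b_i(\tilde z)-b_i(z)$ is supported in $\{|\bar y-t_i|\le CX\}\setminus U$. By (3.1), (3.9) and $\|G|R_0|\|\le C\varsigma$, its $L^1$-norm is at most
$$C(r^2X^\beta+\varsigma X^{\beta/2})\le C(e_k^2X^\beta+X^{2+\beta/2}).$$
Since $X^{\beta/2}\le C\tau^{1/8}$, we obtain (3.8). ∎

**Proposition 3.4.** *Under rule (a),*
$$\|u_+-\bar u\|+\|y_+-\bar y\|_\infty+\varsigma^{1/2}\le CE_k^\nu,\tag{3.10}$$
*where $\varsigma$ belongs to $(y_+,u_+,s_+)$. If (PG) holds and $\tau'$ and $E_k$ are small enough, the same is true under rule (b).*

*Proof.* Pair $(y_+,u_+,s_+)$ with $\tilde u$ by Lemma 3.3, and let $X$ be the associated quantity.

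Under rule (a), set $u':=\bar u$. Under rule (b), the restriction in Step 1 and (3.7) give $X\le C((\tau')^{1/2}+e_k)$. We may then apply (PG) to $\tilde u$ with $K=K_0$, and we let $u'$ be the resulting control.

In both cases, pair $u'$ with a feasible point $(\hat y,\hat u,\hat s)$ without slack. The quantity associated with this pair is at most $CX$. By (3.3) and (2.1),
$$\|\hat y-y_+\|_Y\le C(\|\hat u-u_+\|+\|R_0\|)\le CX.$$

Under rule (a), $Q_k(y_+,u_+)\le Q_k(\hat y,\hat u)$. Under rule (b), expanding the quadratic $Q_k$ at the KKT point and using (3.7) gives
$$
\begin{aligned}
Q_k(y_+,u_+)&\le Q_k(\hat y,\hat u)+\tfrac12K_0\|\hat y-y_+\|_\infty^2\\
&\le Q_k(\hat y,\hat u)+K_0\|S(u')-S(\tilde u)\|_\infty^2+C(e_k^4+\tau X^2).
\end{aligned}
$$

Insert (3.5), (3.6) and (3.8), and note that $e_k^4\le Ce_k^2X^\beta$. Using (G) under rule (a) and (PG) under rule (b), we get
$$c\|\tilde u-\bar u\|^2+\delta\varsigma\le C\big(e_k^2X^\beta+\tau^{1/8}X^2+E_k^{1+\beta}X\big).$$
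Add $e_k^4$ to both sides and take $\tau$ small. Then
$$X^2\le C(E_k^2X^\beta+E_k^{1+\beta}X).$$
Hence $X\le C(E_k^{2/(2-\beta)}+E_k^{1+\beta})\le CE_k^\nu$, which gives (3.10). ∎

By (3.10), a global solution satisfies the restriction in rule (b) once $E_k$ is small. Rule (b) can therefore always be carried out near $\bar u$.

**Proposition 3.5.** *Fix the parameters as in Proposition 3.4. If $E_k$ is small enough, Steps 2 and 3 are well defined. For every choice of multipliers, the new iterate is $\varepsilon$-close and $E_{k+1}\le CE_k^\nu$.*

*Proof. Existence of multipliers.* Let $\mathcal K$ be the convex set defined by the pointwise constraints of $(QP_k)$. Let $\mathcal E(y,u,s)$ be the left side minus the right side of its equation.

For $\|R\|\le c\tau$, solve $-\Delta y+\mathcal N_k(\cdot,y)=u_k+f+R$ and put $s_i=\sigma(y-t_i)$. This gives a point $(y,u_k,s)\in\mathcal K$ with $\mathcal E=R$. At this point,
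$$Q_k'(y_+,u_+)(y-y_+,u_k-u_+)\le C\tau.$$
The convex multiplier theorem thus provides $p_+\in L^2(\Omega)$ such that $(y_+,u_+,s_+)$ minimizes
$$Q_k'(y_+,u_+)(y,u)-\langle p_+,\mathcal E(y,u,s)\rangle$$
over $\mathcal K$. Testing with the points just constructed shows that $\|p_+\|\le C$ for every such multiplier.

Minimization in $u$ shows that $u_+$ is the projection of $-p_+/\alpha$ onto $[u_a,u_b]\cap[u_k-\tau,u_k+\tau]$. By (3.10), $\|y_+-y_k\|_\infty\le\tau/2$. Minimization in $s_i$ therefore gives
$$\varsigma_i=0\text{ where }\kappa_i\zeta_ip_+<0,\qquad\varsigma_i\ge\tau/2\text{ where }\kappa_i\zeta_ip_+>0.\tag{3.11}$$

After this minimization, the nonlinear dependence on $y$ is the convex functional $\sum_i\langle\zeta_i\sigma(-\kappa_ip_+),\sigma(y-t_i)\rangle$. Its subdifferential gives $\theta_i^+\in\partial\sigma(y_+-t_i)$ such that, for all $\phi\in Y$,
$$\langle p_+,-\Delta\phi+\chi_+\phi\rangle=\langle y_+-g,\phi\rangle+H_k(y_+-y_k,\phi)+\sum_i\langle\zeta_i\sigma(\kappa_ip_+)\theta_i^+,\phi\rangle.\tag{3.12}$$
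Here $\chi_+:=a_1+\sum_i\kappa_i(\zeta_i\theta_i^++(1-\zeta_i)\theta_i^k)$. Like the slopes of $\mathcal N_k$, both $\chi_+$ and $\chi_{k+1}$ lie in $[0,L]$. In particular, $p_{k+1}$ exists and $\|p_{k+1}\|_Y\le M$.

*Exactness of the relaxation.* We claim that $\|p_+-\bar p\|_\infty\to0$ along any sequence of $\varepsilon$-close iterates with $E_k\to0$.

By (3.12) and Lemma 3.1(iii), $p_+$ is the sum of a function bounded in $Y$ and a function of supremum norm at most $C\|y_+-y_k\|_\infty$. Along a subsequence, $p_+\to p\in Y$ uniformly and $\chi_+\to\chi$ weakly-$*$, with $\chi=\bar\chi$ outside $\Omega_{\mathcal N}(\bar u)$.

The last term of (3.12) tends to zero, because (3.11) gives $\int_{\{\kappa_ip_+>0\}}\zeta_i\le2\varsigma/\tau\to0$. Thus $-\Delta p+\chi p=\bar y-g$. The projection formula gives $p=-\alpha\bar u$ on $I$. Lemma 2.2(ii) proves the claim.

For small $E_k$ we therefore have $\kappa_ip_+<0$ wherever $\zeta_i>0$. Hence $\varsigma=0$, and the last term of (3.12) vanishes. Moreover $u_+=\Pi(-p_+/\alpha)$, so that $\|u_+-\bar u\|_\infty\le\varepsilon/2$ and $p_+=-\alpha u_+$ on $U'$.

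*The rate for the adjoint state.* Set
$$w:=p_{k+1}-\bar p,\qquad r:=\|y_+-\bar y\|_\infty+\|z_{k+1}\|_\infty+e_{k+1}\le CE_k^\nu.$$
Then
$$\bar Aw=z_{k+1}-(\chi_{k+1}-\bar\chi)p_{k+1},$$
and the last product is bounded and supported in $\bigcup_i\{|\bar y-t_i|\le r\}$. Testing with $\vartheta^2w$ and using Lemma 3.1(i) gives
$$\|\vartheta w\|_{H^1}\le C(\|w\|+r).\tag{3.13}$$

With $\phi:=\bar A^{-1}w$, write
$$\|w\|^2=\langle w,\bar A(\psi\phi)\rangle+\langle\bar Aw,(1-\psi)\phi\rangle.$$
By (3.1) and the identity $p_+-\bar p=-\alpha(u_+-\bar u)$ on $U'$,
$$\|w\|\le C(\|w\|_{L^2(U')}+r^\beta)\le C(\|p_{k+1}-p_+\|+r^\beta).\tag{3.14}$$

Finally, subtract (3.12) from the equation for $p_{k+1}$. For all $\phi\in Y$,
$$
\begin{aligned}
\langle p_{k+1}-p_+,-\Delta\phi+\chi_+\phi\rangle={}&\langle y_{k+1}-y_+,\phi\rangle-H_k(y_+-\bar y,\phi)-\ell(\phi)\\
&+\sum_i\kappa_i\big\langle(1-\zeta_i)\big[(\theta_i^k-\bar\theta_i)w+(\bar\theta_i-\theta_i^{k+1})p_{k+1}\big],\phi\big\rangle.
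\end{aligned}
$$
The two terms in the last sum are supported in $T_i\cap\Lambda(Ce_k)$ and $\Lambda(r)$, respectively. Thus (3.6) and Lemma 3.1(i) give
$$\|p_{k+1}-p_+\|\le C\big(r+E_k^{1+\beta}+e_k\|\vartheta w\|_{H^1}\big).$$
Combine this with (3.13) and (3.14), and absorb the last term. We obtain $e_{k+1}'\le CE_k^{\nu\beta}$, hence $E_{k+1}\le CE_k^\nu$. Interpolation between $L^2(\Omega)$ and $Y$ gives $\|w\|_\infty\le\varepsilon/2$ for small $E_k$. ∎

**Theorem 3.6.** *Assume (A1) and (A2), and let $\bar u$ be a local minimizer satisfying (S) and (G). Set $\nu=2$ if $u_a<\bar u<u_b$ on $\bigcup_i\Sigma_i$, and $\nu=4/3$ otherwise. Fix $M>0$, and fix $\delta>0$ with $\rho_i>4\delta$ on each $\Sigma_i$.*

*For every sufficiently small $\tau>0$ there are $\varepsilon_0,C>0$ with the following property. If*
$$u_0\in\mathcal C_{ad},\qquad\|p_0\|_Y\le M,\qquad\|u_0-\bar u\|_\infty+\|p_0-\bar p\|_\infty\le\varepsilon_0,$$
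*then Algorithm 1 with rule (a) is well defined, and for all $k$,*
$$E_{k+1}\le CE_k^\nu,\qquad\|u_k-\bar u\|+\|y_k-\bar y\|_{H^2(\Omega)}\le C\,2^{-\nu^k}.$$
*If (PG) also holds, the same is true with rule (b) for every sufficiently small $\tau'$, with $\varepsilon_0$ depending on $\tau'$.*

*Proof.* Enlarge $M$ if necessary, and fix the parameters as above. Let $C$ be the constant of Proposition 3.5. Choose $E_*$ so small that this proposition applies for $E_k\le E_*$ and that $C^{1/(\nu-1)}E_*\le1/2$.

For small $\varepsilon_0$, the initial iterate is $\varepsilon$-close and $E_0\le E_*$. By induction, the same holds for all iterates, and $C^{1/(\nu-1)}E_k\le2^{-\nu^k}$. ∎

**Remark 3.7.** Smoothing provides starting points. Suppose that stationary controls for mollifications of $\mathcal N$ converge to $\bar u$ in $L^2(\Omega)$. Their adjoint states are bounded in $Y$. By compactness and Lemma 2.2(ii), they converge uniformly to $\bar p$, and then the controls converge uniformly too.

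## 4. Generic data and persistence of nonsmoothness

Let $\mathcal D$ be the open set of $(g,f)\in L^2(\Omega)\times H^2(\Omega)$ satisfying (A2). Let $\mathcal O\subset\mathcal D$ consist of the data for which every global minimizer satisfies (S).

### 4.1. The hypotheses are generic

**Lemma 4.1.** *Let $(g_l,f_l)\to(g,f)$ in $\mathcal D$, and let $u_l$ be corresponding global minimizers. Along a subsequence, the controls, states and adjoint states converge uniformly to those of a global minimizer for $(g,f)$. The gradients of the states converge locally uniformly. In particular, $\mathcal O$ is open.*

*Proof.* The states and adjoints are bounded in $Y$. Along a subsequence, $p_l$ converges uniformly, hence so does $u_l=\Pi(-p_l/\alpha)$. Estimate (2.1) gives the convergence of the states. Global optimality passes to the limit, and so does (2.2) after taking weak-$*$ limits of the selections $\theta_i$.

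If (S) fails for each $u_l$, then it fails for the limit at an accumulation point of the points of failure. ∎

Let $\mathbb P$ be any nondegenerate Gaussian measure on $L^2(\Omega)$. Let $Z_n$ be the span of the first $n$ eigenvectors of its covariance, and $P_n$ the orthogonal projection onto $Z_n$. By compactness of $Y\hookrightarrow C(\overline\Omega)$, for each $\epsilon>0$ there are $n$ and $C$ with
$$\|z\|_\infty\le\epsilon\|z\|_Y+C\|P_nz\|\qquad(z\in Y).\tag{4.1}$$

Besides $(P_{\mathcal N})$ we use, for $\epsilon_0>0$, the penalized problem
$$\text{minimize}\quad J(y,u)+\frac1{2\epsilon_0}\|-\Delta y+\mathcal N(y)-u-f\|^2\quad\text{over }Y\times\mathcal C_{ad}.\tag{4.2}$$
It has a solution by the direct method.

For either problem and fixed $f$, let $\Psi(g)$ be $\frac12\|g\|^2$ minus the optimal value. This function is convex and continuous, and every optimal state is a subgradient. Call $g$ *regular* for that problem if each $\Psi(g+\cdot)|_{Z_n}$ has a second-order Taylor expansion at $0$.

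By Alexandrov's theorem, a finite convex function on $\mathbb R^n$ has such an expansion almost everywhere [8, Section 6.4]. Fubini's theorem then shows that $\mathbb P$-almost every $g$ is regular. In particular, regular targets are dense.

**Lemma 4.2.** *Let $g$ be regular, and let $\bar y$ be an optimal state. There are $c_n>0$ such that every feasible point with state $\bar y+z$ exceeds the optimal value by at least $c_n\|P_nz\|^2$, for all $n$.*

*Proof.* Denote the excess by $a$. The definition of $\Psi$ gives, for $\lambda\in Z_n$,
$$a\ge\langle\lambda,z\rangle-\big(\Psi(g+\lambda)-\Psi(g)-\langle\lambda,\bar y\rangle\big),\tag{4.3}$$
with equality if the point is optimal for $g+\lambda$. By regularity and the bound $\Psi\le\frac12\|\cdot\|^2$, the term in parentheses is at most $C_n\|\lambda\|^2$. Take $\lambda=P_nz/(2C_n)$. ∎

We need one more observation. Suppose that every point of $\Sigma_i\cap\{\rho_i\le0\}$ is an extremum of $\bar y$ with definite Hessian. This is vacuous under (S). A finite covering gives
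$$\mathfrak m(\{|\bar y-t_i|\le r,\ \rho_i\le0\})\le Cr.$$
By (2.3), it follows that
$$\langle\rho_i,b_i(z)\rangle\ge-C\|z\|_\infty^2\qquad(z\in Y).\tag{4.4}$$

**Theorem 4.3.** *Assume (A1), $d=2$ and $u_a<0<u_b$.*

*(i) The set $\mathcal O$ is open and dense in $\mathcal D$.*

*(ii) For every $f$ and $\mathbb P$-almost every $g$ with $(g,f)\in\mathcal O$, the global minimizer is unique and satisfies (S), (G) and (PG).*

*For the data in (ii), Theorem 3.6 applies with either rule. Without control bounds, the convergence is quadratic.*

*Proof of (i).* Openness is part of Lemma 4.1. We construct points of $\mathcal O$ arbitrarily close to a given $(g,f)\in\mathcal D$.

*Step 1: an inequality valid for all states.* Take $\epsilon_0$ small, and perturb $g$ slightly so that it is regular for (4.2). Let $(\bar y,\bar u)$ solve (4.2), with residual $\xi$.

For fixed $\bar u$, the function $\xi$ solves an unconstrained control problem with cost parameter $1/\epsilon_0$. By Theorem 2.1, $\bar p:=-\xi/\epsilon_0$ satisfies $\bar A\bar p=\bar y-g$. Minimization in $u$ for fixed $\bar y$ gives $\bar u=\Pi(-\bar p/\alpha)$.

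Comparison with $(S(0),0)$ bounds $\|\bar y-g\|$ independently of $\epsilon_0$. Hence $\|\xi\|_{H^2}\le C\epsilon_0$. We replace $f$ by $f+\xi$, so that $\bar y=S(\bar u)$ and (2.2) holds.

By (2.4), the excess of $(\bar y+z,\bar u+v)$ in the penalized problem is
$$\mathcal A(z,v):=\tfrac12\|z\|^2+\tfrac\alpha2\|v\|^2+\langle\bar\mu,v\rangle+\sum_i\langle\rho_i,b_i(z)\rangle+\frac1{2\epsilon_0}\|\mathcal R(z,v)\|^2.$$
Lemma 4.2 gives
$$\mathcal A(z,v)\ge c_n\|P_nz\|^2\qquad(z\in Y,\ \bar u+v\in\mathcal C_{ad},\ n\in\mathbb N).\tag{4.5}$$
On feasible pairs, $\mathcal A$ equals the excess in $(P_{\mathcal N})$. Thus $\bar u$ is the unique global minimizer for the current data $(g,f)$.

*Step 2: singular points with the wrong sign are nondegenerate extrema.* Let $x_0\in\Sigma_i$ with $\rho_i(x_0)<0$. Choose a smooth cutoff $\phi$, equal to $1$ on a ball $B$ about $x_0$ and supported where $\rho_i<0$ and $|\bar y-t_i|<\gamma$.

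For constant $r>0$ we have $b_i(r)+b_i(-r)=\sigma(r-|\bar y-t_i|)$. Adding the inequalities $\mathcal A(\pm r\phi,0)\ge0$ for small $r$ therefore gives
$$\int_B\sigma(r-|\bar y-t_i|)\,dx\le Cr^2.$$
Substitute $x=x_0+\sqrt r\,x'$. Since $d=2$, Fatou's lemma yields
$$\int_{\mathbb R^2}\sigma\Big(1-\tfrac12\big|x'\cdot\nabla^2\bar y(x_0)x'\big|\Big)\,dx'<\infty.$$
This integral diverges for every singular or indefinite matrix. Hence $\nabla^2\bar y(x_0)$ is definite. Such points are isolated in $\Sigma_i$, so there are at most countably many.

*Step 3: removing zeros of the adjoint from $\Sigma_i$.* The compact set $\Sigma_i\cap\{\bar p=0\}$ lies in $I$, because $u_a<0<u_b$. Choose cutoffs $\phi_i\in C_c^\infty(I\cap\{|\bar y-t_i|<\gamma\};[0,1])$ equal to $1$ on it. With $\pi:=-\sum_i\kappa_i\phi_i$, define
$$p^1:=\bar p+\epsilon_1\pi,\quad u^1:=\bar u-\epsilon_1\pi/\alpha,\quad f^1:=f+\epsilon_1\pi/\alpha,\quad g^1:=g-\epsilon_1\bar A\pi.$$
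For small $\epsilon_1>0$, the triple $(\bar y,u^1,p^1)$ solves the state equation and (2.2) for $(g^1,f^1)$, with the same $\bar\mu$ and $\bar\theta_i$.

On $\{|\bar y-t_i|\le2\gamma\}$, the new weight is $\rho_i^1=\rho_i+\epsilon_1\kappa_i^2\phi_i$. By excluding countably many $\epsilon_1$, we ensure that $\rho_i^1\ne0$ on $\Sigma_i$. The set $\Sigma_i\cap\{\rho_i^1\le0\}$ is compact and consists of points from Step 2. It is therefore finite.

Let $\mathcal A^1$ be $\mathcal A$ with the weights $\rho_i^1$. For $\|z\|_\infty\le\gamma$ we have $\mathcal A^1\ge\mathcal A$. For $\bar u+v\in\mathcal C_{ad}$, estimate (4.4) and $\|z\|_Y\le C\|\mathcal R(z,v)+v\|$ also give
$$\mathcal A^1(z,v)\ge c(\|z\|_Y^2+\|v\|^2)-C\|z\|_\infty^2.$$
Use (4.1) and take a convex combination with (4.5). We obtain
$$\mathcal A^1(z,v)\ge c'(\|z\|_Y^2+\|v\|^2)\qquad(\|z\|_\infty\le\gamma,\ \bar u+v\in\mathcal C_{ad}).\tag{4.6}$$

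*Step 4: moving the remaining extrema off the kinks.* Around each point of $\Sigma_i\cap\{\rho_i^1<0\}$, choose a small ball, with the balls disjoint. We require that on this ball $\rho_i^1<0$, $|\bar y-t_i|<\gamma$, and $|\bar y-t_i|$ is comparable to the squared distance from the center.

Let $\phi$ be smooth and supported in these balls. On each ball, let it have the sign of $\bar y-t_i$, with $|\phi|\le1$ and equality at the center. Set
$$y^2:=\bar y+\epsilon_2\phi,\qquad f^2:=f^1+\epsilon_2\bar A\phi,\qquad g^2:=g^1+\epsilon_2\phi.$$
The function $\bar A\phi$ is smooth, since $\bar\chi$ is almost everywhere constant on each ball. For small $\epsilon_2>0$, the triple $(y^2,u^1,p^1)$ solves the state equation and (2.2) for $(g^2,f^2)$, and it satisfies (S).

Let $b_i^2$ and $\mathcal A^2$ be the quantities formed with this triple, and let $\|z\|_\infty\le\gamma$. The difference $b_i(z)-b_i^2(z)$ lies between $0$ and $\min(\epsilon_2,\|z\|_\infty)$. It is supported in a set of measure at most $C\|z\|_\infty$ on which $\rho_i^1<0$. Hence
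$$\langle\rho_i^1,b_i^2(z)\rangle\ge\langle\rho_i^1,b_i(z)\rangle,\qquad\|b_i(z)-b_i^2(z)\|\le C\epsilon_2^{1/2}\|z\|_\infty.$$
For $\epsilon_2$ small relative to $\epsilon_1$, inequality (4.6) therefore holds for $\mathcal A^2$ with constant $c'/2$.

Finally, let $u$ be a global minimizer for $(g^2,f^2)$, with state $y$. Put $v=u-u^1$ and $z=y-y^2$. By Lemma 4.1 and the uniqueness in Step 1, both are uniformly small when $\epsilon_1$ and $\epsilon_2$ are small. Since $\pi$ has compact support in $I$, we have $\bar u+v\in\mathcal C_{ad}$.

Optimality of $u$ and (2.4) give $\mathcal A^2(z,v)\le0$. Thus $v=0$, and $(g^2,f^2)\in\mathcal O$.

*Proof of (ii).* Let $(g,f)\in\mathcal O$, with $g$ regular for $(P_{\mathcal N})$. Combining (2.4), (4.4), (4.1) and Lemma 4.2 as in Step 3 gives
$$\mathcal J(u)-\mathcal J(\bar u)\ge c_0\|u-\bar u\|^2\qquad(u\in\mathcal C_{ad}).\tag{4.7}$$
This proves uniqueness and (G).

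For (PG), fix $K>0$. Let $C_1$ be a Lipschitz constant of $S$ from $L^2(\Omega)$ to both $Y$ and $L^\infty(\Omega)$. Set
$$C_0:=KC_1^2+1,\qquad C_2:=(2C_0/c_0)^{1/2}.$$
Choose $s\in(0,1)$ with $Ks(1+C_1)^2\le c_0/2$. Then choose $n$ such that (4.1) holds with $\epsilon=s/(C_1(1+C_2))$.

Consider any sequence $u_l\to\bar u$ in $\mathcal C_{ad}$ with $h_l:=\|u_l-\bar u\|>0$, and put $z_l:=S(u_l)-\bar y$. It suffices to find, along a subsequence, controls $u_l'\to\bar u$ in $L^\infty(\Omega)$ that satisfy the other two inequalities of (PG) with $C=C_2$ and $c=\min(1,sc_0/4)$.

If $\mathcal J(u_l)-\mathcal J(\bar u)\ge C_0h_l^2$ along a subsequence, take $u_l'=\bar u$. Otherwise we may assume that
$$h_l^{-2}(\mathcal J(u_l)-\mathcal J(\bar u))\to a\in[c_0,C_0],\qquad h_l^{-1}P_nz_l\to z_*.$$
Let $D\ge0$ be the Hessian of $\Psi(g+\cdot)|_{Z_n}$ at $0$. Using (4.3) with $h_l\lambda$ gives
$$a\ge\langle\lambda,z_*\rangle-\tfrac12\langle D\lambda,\lambda\rangle\qquad(\lambda\in Z_n).$$
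Consequently $z_*=D\lambda_*$ for some $\lambda_*$ with $\frac12\langle D\lambda_*,\lambda_*\rangle\le a$.

Let $u_l'$ be a global minimizer for the target $g+(1-s)h_l\lambda_*$, and put $z_l':=S(u_l')-\bar y$. By Lemma 4.1, $u_l'\to\bar u$ uniformly. The convex functions
$$\lambda\mapsto h_l^{-2}\big(\Psi(g+h_l\lambda)-\Psi(g)-h_l\langle\lambda,\bar y\rangle\big)$$
converge pointwise on $Z_n$ to $\frac12\langle D\lambda,\lambda\rangle$. Their subgradients therefore converge to its gradient [11, Theorem 24.5], so $h_l^{-1}P_nz_l'\to(1-s)z_*$.

The equality case of (4.3) now gives
$$\mathcal J(u_l')-\mathcal J(\bar u)\le\big((1-s)^2a+o(1)\big)h_l^2.$$
By (4.7), $\|u_l'-\bar u\|\le C_2h_l$ for large $l$. Applying (4.1) to $z_l'-(1-s)z_l$ yields
$$\|z_l'-z_l\|_\infty\le\big(s(1+C_1)+o(1)\big)h_l.$$
For large $l$ we conclude that
$$\mathcal J(u_l')+K\|z_l'-z_l\|_\infty^2-\mathcal J(u_l)\le\big(-sc_0+Ks^2(1+C_1)^2+o(1)\big)h_l^2\le-\tfrac14sc_0h_l^2.\qquad∎$$

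### 4.2. Kink sets of positive measure persist

We return to $d\in\{2,3\}$. The following proof uses a local energy argument in the spirit of Bernis [1].

**Theorem 4.4.** *Assume (A1). Suppose that $(g,f)\in\mathcal D$ has a unique global minimizer. Suppose further that on some closed ball $B\subset I$,*
$$\bar y=t_i,\qquad\rho_i>0,\qquad\bar\theta_i=\tfrac12.$$
*Then, for all data in an $L^2\times H^2$-neighborhood of $(g,f)$, every global minimizer satisfies $y=t_i$ and $0<\theta_i<1$ on a subset of $B$ of positive measure.*

*Data with these properties exist for every non-affine $\mathcal N$ satisfying (A1), provided that $-u_a$ and $u_b$ are large enough.*

*Proof.* Let $(y,u,p,\theta)$ belong to a global minimizer for nearby data $(g',f')$, with adjoint operator $A=-\Delta+\chi$. By Lemma 4.1, $z:=y-t_i$ is uniformly small on $B$, and $p=-\alpha u$ there.

Set $u_*:=\mathcal N(t_i)-f'$. On $B$ we have $\mathcal N(y)-\mathcal N(t_i)=\chi z$, so $Az=u-u_*\in H^2(B)$. The adjoint equation becomes
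$$\alpha A(Az)+z+\alpha\kappa_iu_*(\theta_i-\tfrac12)=h,\qquad h:=g'-g+\alpha\bar A(f'-f).\tag{4.8}$$
Here $\alpha\kappa_iu_*\ge c>0$ on $B$, and $(\theta_i-\frac12)z=\frac12|z|$.

Let $B_r(x)\subset B$ with $r\le1$, and let $\phi$ be a standard cutoff for this ball, equal to $1$ on $B_{3r/4}(x)$. Young's inequality and integration by parts give
$$\int Az\,A(\phi^4z)\ge\tfrac12\int\phi^4|Az|^2-Cr^{-2}\int\phi^2|\nabla z|^2-Cr^{-4}\int_{B_r(x)}z^2,$$
$$\int\phi^2|\nabla z|^2\le2\int\phi^2|z||Az|+Cr^{-2}\int_{B_r(x)}z^2.$$
Testing (4.8) with $\phi^4z$ therefore yields
$$\int_{B_{3r/4}(x)}\big(|\Delta z|^2+|z|\big)\le C\int_{B_r(x)}\big(r^{-4}z^2+|h||z|\big).\tag{4.9}$$

Suppose that $|z|\le\epsilon r^4$ on $B_r(x)$ and that the mean of $|h|$ over $B_r(x)$ is at most $\epsilon$. Put $Z(\xi):=r^{-4}z(x+r\xi)$. By (4.9) and interior regularity,
$$\|Z\|_{H^2(B_{1/2})}\le C\epsilon,\qquad\|Z\|_{L^1(B_{1/2})}\le C\epsilon^2.$$
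For a fixed small $\epsilon$, Ehrling's lemma gives $|Z|\le\epsilon/16$ on $B_{1/2}$. This means that $|z|\le\epsilon(r/2)^4$ on $B_{r/2}(x)$.

For nearby data, the initial bound on $z$ holds at a fixed radius for every $x$ in the concentric ball $\frac12B$. By iteration, $z(x)=0$ at each $x\in\frac12B$ where the maximal function of $h\mathbb 1_B$ is at most $\epsilon$. The other points of $\frac12B$ form a set of measure at most $C\|h\|_{L^1(B)}/\epsilon$, which is small.

Almost everywhere on the good set we have $A(Az)=0$ and $|h|\le\epsilon$. Equation (4.8) gives $|\theta_i-\frac12|\le C\epsilon<\frac12$ there.

For existence, let $t_i$ be a kink closest to $0$. Choose $\phi,\phi_1\in C_c^\infty(\Omega;[0,1])$ with $\phi_1=1$ on a ball $B$ and $\phi=1$ on the support of $\phi_1$. Set
$$\bar y:=t_i\phi,\qquad\bar p:=-\epsilon_1\kappa_i\phi_1,\qquad\bar u:=-\bar p/\alpha,$$
and take $\bar\theta_i=\frac12$ on $\{\bar y=t_i\}$. Define $f$ and $g$ by the state and adjoint equations.

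The function $f$ is smooth, because $\mathcal N$ is affine between $0$ and $t_i$. For wide bounds, (A2) holds and $I=\Omega$. We have $\rho_i\ge0$. For $j\ne i$, estimate (2.3) gives $b_j(z)\le z^2/\gamma$ on the support of $\bar p$. By (2.4), $\bar u$ is the unique global minimizer when $\epsilon_1$ is small. ∎

**Remark 4.5.** The hypotheses of Theorem 4.4 also occur with $f=0$ and wide bounds. Take $\mathcal N(y)=y+\sigma(y-1)$ and $\bar y\in C_c^\infty(\Omega;[0,1])$ such that $\{\bar y=1\}$ is a closed ball. Then $\bar u:=-\Delta\bar y+\bar y$ is positive near that ball. Put $\bar p=-\alpha\bar u$, take $\bar\theta_1=\frac12$ on the ball, and define $g$ by (2.2). For small $\alpha$, (2.4) shows that $\bar u$ is the unique global minimizer.

**Remark 4.6.** At the minimizers of Theorem 4.4, the relaxation cannot be replaced by a choice of one-sided slopes. By Lemma 2.2(ii), such a minimizer is not stationary for any linearization with a slope of this kind.

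The structural bound $\mathfrak m(\{0<|y-t_i|\le r\})\le Cr$ also fails there. Indeed, $|y-t_i|\le C\operatorname{dist}(\cdot,\Sigma_i)^2$ near $\Sigma_i$, and $\mathfrak m(\Sigma_i)>0$. By the Brunn–Minkowski inequality, the measure in question is at least $cr^{1/2}$ for small $r$.

## 5. Conclusion

Under (A1), (A2), quadratic growth and the sign condition, the nonsmoothness of a ReLU network does not prevent local superlinear convergence in function space. The method linearizes at transversal crossings where the adjoint has the unfavorable sign, and it uses an exact relaxation near the singular set. In two dimensions, with bounds of opposite signs, the hypotheses hold at the global minimizer for generic data, including data whose optimal states rest at a kink on a set of positive measure. Mesh-uniform estimates for a discretized version and the extension to general $x$-dependent networks are not addressed here.

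## References

[1] F. Bernis, Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$, *Comm. Partial Differential Equations* 9 (1984), 271–312.

[2] J. F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, *Appl. Math. Optim.* 29 (1994), 161–186.

[3] C. Christof, C. Clason, C. Meyer and S. Walther, Optimal control of a non-smooth semilinear elliptic equation, *Math. Control Relat. Fields* 8 (2018), 247–276.

[4] C. Clason, V. H. Nhu and A. Rösch, Numerical analysis of a nonsmooth quasilinear elliptic control problem: I. Explicit second-order optimality conditions, arXiv:2203.16865.

[5] G. Dong, M. Hintermüller and K. Papafitsoros, Optimization with learning-informed differential equation constraints and its applications, *ESAIM Control Optim. Calc. Var.* 28 (2022), Paper 3.

[6] G. Dong, M. Hintermüller and K. Papafitsoros, A descent algorithm for the optimal control of ReLU neural network informed PDEs based on approximate directional derivatives, arXiv:2210.07900.

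[7] G. Dong, M. Hintermüller, K. Papafitsoros and K. Völkner, First-order conditions for the optimal control of learning-informed nonsmooth PDEs, arXiv:2206.00297.

[8] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[9] R. Fletcher, S. Leyffer, D. Ralph and S. Scholtes, Local convergence of SQP methods for mathematical programs with equilibrium constraints, *SIAM J. Optim.* 17 (2006), 259–286.

[10] V. H. Nhu, On the no-gap second-order optimality conditions for a non-smooth semilinear elliptic optimal control, arXiv:2009.12124.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[12] H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, *Math. Oper. Res.* 25 (2000), 1–22.

[13] J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* 4 (1979), 425–430.

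[14] F. Tröltzsch, On the Lagrange–Newton–SQP method for the optimal control of semilinear parabolic equations, *SIAM J. Control Optim.* 38 (1999), 294–312.
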